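\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,hyperref}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\hl}{\hat\ell}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\sgn}{sgn}

\title{Two Phase Transitions in Goldenshluger--Lepski Bandwidth Selection, with an Application to the Division Kernel of a Size-Structured Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Goldenshluger--Lepski rule in the form used for size-structured populations. Convolved kernel estimators are compared in an unsquared $\LL^p$ norm, $1<p<\infty$, with a penalty proportional to a constant $\chi$. The density is bounded, supported in $[0,1]^d$ and of positive smoothness, and the bandwidths form a product grid going down to volume $n^{-1+o(1)}$. We show that there are two critical values of $\chi$, and we compute both. Their ratio depends only on the kernel. Below the first value the rule overfits, and above the second it satisfies an oracle inequality. In between it is consistent, but it misses the oracle rate at every density whose bias has an exact order $\beta$. For $p=2$ and smallest volume of order $1/n$, its MISE is then of order $n^{-2\beta/(4\beta+d)}$. The jump of the selected bandwidth occurs at the first value. For the Gaussian kernel, doubling the jump constant gives an oracle inequality if and only if $d\le3$. For this kernel, $d=1$ and $p=2$, the critical values are $0.6077\ldots$ and $1$. The first agrees with an explosion observed numerically by Hoang when estimating the division kernel of a cell population.
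\end{abstract}

\section{Introduction}

In a size-structured population, each cell carries a quantity that grows with time and is shared between its daughters. The density $h$ of the fraction given to one daughter is the division kernel. When the quantity is a toxic load, $h$ measures the asymmetry that underlies cellular aging. Hoang \cite{Hoang} estimates $h$ from the divisions observed up to time $T$, in a population dividing at rate $R$. His estimator is a kernel estimator whose bandwidth is selected by the method of Goldenshluger and Lepski (GL) \cite{GL}, in the form that Doumic \textit{et al.} \cite{DHRR} used for the division rate. The same form appears in other problems, see for instance Bonnet \textit{et al.} \cite{BLPR}.

The rule involves one constant, written $\chi=(1+\epsilon)(1+\|K\|_1)$, where $K$ is the smoothing kernel. The theory in \cite{Hoang} requires $\epsilon>0$. The simulations there use $\epsilon=-0.68$, because the simulated risk is smallest at this value and the selected bandwidth explodes close to it. The author points out that this choice has no theoretical justification. So the estimator that is analysed is not the one that is computed. This raises three questions. Where does the explosion take place? For which constants is the rule adaptive? Can the explosion be used for calibration?

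The usual framework for such questions is the minimal penalty of Birg\'e and Massart \cite{BM}, surveyed by Arlot \cite{Arlot}. A single critical constant separates overfitting from oracle behaviour. It is detected by a jump of the selected complexity, and the slope heuristics recommends doubling it. Arlot and Bach \cite{AB} and Lerasle \textit{et al.} \cite{LMR} compute minimal penalties for least squares selection among linear and kernel estimators. The closest work to ours is that of Lacour and Massart \cite{LM}. They prove that there is a single transition for a simplified GL rule, in dimension one, with squared $\LL^2$ norms and without convolved estimators. They suggest a calibration by the jump and leave its analysis open. Their proof shows that, for small constants, the rule reduces to a comparison with the most overfitting estimator. Lacour, Massart and Rivoirard \cite{PCO} turned this observation into a new method, and we use it too.

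We show that the unsquared rule has \emph{two} transitions. This holds in every dimension and for every $\LL^p$ loss with $1<p<\infty$, under the assumptions (A1)--(A3) below. The critical values are $\kappa\chi_*$ and $\kappa$. Here $\kappa$ is an explicit functional of $h$, equal to $1$ when $p=2$, and $\chi_*<1$ is given by a max--min formula involving only $K$. It is positive for the usual nonnegative kernels.
\begin{itemize}
\item The rule overfits for $\chi<\kappa\chi_*$ and satisfies an oracle inequality for $\chi>\kappa$ (Theorem \ref{th:phases}).
\item In between, it is consistent but misses the oracle rate at every density whose bias has an exact order $\beta$ (Theorem \ref{th:sharp}). For $p=2$ and the grid of \cite{Hoang}, the exponent $2\beta/(2\beta+1)$ is replaced by exactly $2\beta/(4\beta+1)$ (Theorem \ref{th:rate}).
\item The jump of the bandwidth locates $\kappa\chi_*$ when $\chi_*>0$. Multiplying it by any factor larger than $1/\chi_*$ gives an oracle inequality, and a factor smaller than $1/\chi_*$ does not (Theorem \ref{th:jump}). For the Gaussian kernel, the factor $2$ is sufficient if and only if $d\le3$.
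\end{itemize}
In the setting of the simulations of \cite{Hoang}, the transitions are at $\epsilon=-0.696\ldots$ and $\epsilon=-1/2$. The value $-0.68$ lies between them. On both test densities of that paper, it gives a mean integrated squared error (MISE) of order $e^{-3RT/7}$, whereas every $\epsilon\ge-1/2$ gives $O(e^{-3RT/4})$.

The middle phase is easy to explain for $p=2$. If $\chi<1$, the bias $b$ of an estimator is measured against the most overfitting estimator. The noise of the latter has a large norm $\sbar$ and is almost orthogonal to the bias. The rule therefore sees $(\sbar^2+b^2)^{1/2}-\sbar\approx b^2/(2\sbar)$ in place of $b$, and it balances a \emph{squared} bias against a standard deviation. For $p\ne2$, uniform convexity and smoothness of $\LL^p$ replace the Pythagorean identity.

Section 2 describes the model and the rule and states the main results. Section 3 gives numerical values for the Gaussian kernel. Section 4 contains the proofs.

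\bigskip
\textbf{Notation}\quad We write $\|\cdot\|_p$ for the norm of $\LL^p(\RR^d)$, $\star$ for convolution, and $|x|=\max_j|x_j|$. Products, quotients and inequalities between vectors are taken coordinatewise. For $\ell\in(0,\infty)^d$ and a function $V$, we set
\[
v(\ell)=\ell_1\cdots\ell_d,\qquad w(\ell)=v(\ell)^{-1/2},\qquad V_\ell(x)=V(x/\ell)/v(\ell).
\]
The letters $c,C$ denote positive constants independent of $n$ and $T$. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{The model and the phases of the selection rule}

\subsection{The model}

In the model of \cite{Hoang}, the population starts from a fixed number $N_0\ge1$ of cells, and each cell divides at the constant rate $R>0$. At the $i$-th division, the daughters receive the fractions $\Gamma_i$ and $1-\Gamma_i$ of the load of their mother. The $\Gamma_i$ are i.i.d.\ with density $h$ and are independent of the number $M_T$ of divisions in $[0,T]$. Given $M_T=n$, the data are thus an $n$-sample of $h$.

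We therefore work with an i.i.d.\ sample $\Gamma_1,\dots,\Gamma_n$ of a density $h$ on $\RR^d$, and return to the time $T$ in Corollary \ref{cor:T}. Fix $d\ge1$ and $1<p<\infty$. Put
\[
\hat h_\ell=\frac1n\sum_{i=1}^nK_\ell(\cdot-\Gamma_i),\qquad b(\ell)=\|K_\ell\star h-h\|_p,\qquad \sigma_\ell=\frac{\|K\|_2}{\sqrt{n\,v(\ell)}}.
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\int K=1$ and $|K(x)|\le C(1+|x|)^{-d-1}$.
\item[(A2)] The grid is $H_n=\{1/k: k\in\mathbb{N},\ k_n\le k\le m_n\}^d$. The integers $k_n\ge1$ are nondecreasing and $k_n=n^{o(1)}$. The integers $m_n$ are such that $\delta_n:=m_n^d/n$ is bounded and $\delta_n=n^{-o(1)}$. If $p\neq2$, we also assume $k_n\to\infty$ and $\delta_n\to0$.
\item[(A3)] For some $\beta,L>0$, $h$ belongs to the class $\cB(\beta,L)$ of densities supported in $[0,1]^d$ such that $\|h\|_\infty\le L$ and $b(\ell)\le L|\ell|^\beta$ on $(0,1]^d$.
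\end{itemize}
The grid of \cite{Hoang} corresponds to $d=1$, $p=2$, $k_n=1$ and $m_n=\lfloor\delta n\rfloor$. Assumption (A3) holds for densities supported in $[0,1]^d$ that are $\beta$-H\"older on $\RR^d$, when $K$ has sufficient order. We set
\[
\sbar=\max_{\ell\in H_n}\sigma_\ell=\|K\|_2\sqrt{\delta_n},\qquad \rho(\ell)=b(\ell)+\sigma_\ell,\qquad \rho_n=\min_{\ell\in H_n}\rho(\ell).
\]
Thus $\sbar$ is the largest noise level and $\rho_n$ is the oracle rate. An isotropic bandwidth shows that $\rho_n\le Cn^{-\beta/(2\beta+d)}$, so $\rho_n=o(\sbar)$.

\begin{definition}\label{def:GL}
For $\chi\ge0$ and $\ell\in H_n$, let
\[
A(\ell)=\max_{\ell'\in H_n}\big\{\|K_\ell\star\hat h_{\ell'}-\hat h_{\ell'}\|_p-\chi\sigma_{\ell'}\big\}_+,\qquad \Crit(\ell)=A(\ell)+\chi\sigma_\ell .
\]
The GL bandwidth $\hl=\hl(\chi)$ minimizes $\Crit$ on $H_n$, with ties broken by any fixed order. The GL estimator is $\hat h=\hat h_{\hl}$.
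\end{definition}

Some of the negative results need information on the bias.

\begin{definition}
The density $h$ has \emph{regular bias} if $b(\ell')\le Cb(\ell)$ for all $\ell,\ell'\in(0,1]^d$ with $\ell'\le2\ell$. It has \emph{exact smoothness} $\beta$ if $b(\ell)\asymp|\ell|^\beta$ on $(0,1]^d$.
\end{definition}

Exact smoothness implies regular bias. For the Gaussian kernel, every $h$ has regular bias (Proposition \ref{prop:bias}).

\subsection{The two critical constants}

Let $\mathcal N$ be a standard normal variable and
\[
\kappa=\Big(\E|\mathcal N|^p\int h^{p/2}\Big)^{1/p}.
\]
This constant is classical in the study of $\LL^p$ errors of kernel estimators \cite{CH}. It equals $1$ for $p=2$. Next, put
\[
D(t)=\frac{\|K_t\star K-K\|_2}{\|K\|_2},\qquad \Theta(t,s)=\frac{1-w(s)D(t/s)}{1+w(t)-w(s)},
\]
and, with $S=[1,\infty)^d$,
\begin{equation}\label{eq:chistar}
\varphi(t)=\inf_{s\in S}\Theta(t,s),\qquad \chi_*=\sup_{t\in S}\varphi(t).
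\end{equation}
The number $\chi_*$ does not depend on $h$, on $p$, or on the sequences $k_n,m_n$.

\begin{proposition}\label{prop:chi}
Let $C_K=2\|K\|_\infty\|K\|_1^2/\|K\|_2^2$.
\begin{itemize}
\item[i)] For $t\in S$,
\begin{equation}\label{eq:phimin}
\varphi(t)\le\min\Big\{\frac{1-D(t)}{w(t)},\frac1{1+w(t)}\Big\},
\end{equation}
with equality if $D$ is nondecreasing in each coordinate.
\item[ii)] We have $\varphi(t)\le C_Kw(t)$ on $S$, and $\chi_*<1$.
\item[iii)] If $K$ is a product of symmetric unimodal probability densities, then $\chi_*>0$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{th:phases}
Assume (A1)--(A3) and fix $\chi>0$.
\begin{itemize}
\item[i)] \emph{Overfitting.} If $\chi<\kappa\chi_*$, then with probability tending to one, $\sigma_{\hl}\ge c\sbar$ and $c\sbar\le\|\hat h-h\|_p\le C\sbar$.
\item[ii)] \emph{Oversmoothing.} If $\kappa\chi_*<\chi<\kappa$, then $\|\hat h-h\|_p/\sbar\to0$ in probability. If moreover $h$ has regular bias, then
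\[
\frac{\sigma_{\hl}}{b(\hl)}\to0\quad\text{and}\quad\frac{\|\hat h-h\|_p}{b(\hl)}\to1\quad\text{in probability.}
\]
\item[iii)] \emph{Oracle inequality.} If $\chi>\kappa$, then $\E\|\hat h-h\|_p^2\le C\rho_n^2$ for large $n$. If $p=2$ and $\chi=1$, then $\E\|\hat h-h\|_2^2\le C(\rho_n^2+n^{-1+\eta})$ for every fixed $\eta>0$ and large $n$.
\end{itemize}
\end{theorem}

In particular, the factor $1+\|K\|_1$ in \cite{DHRR,Hoang} is not needed for density estimation. The next result shows that the constant $\kappa$ cannot be lowered.

\begin{theorem}\label{th:sharp}
Assume (A1)--(A3) and $0<\chi<\kappa$.
\begin{itemize}
\item[i)] If $h$ has exact smoothness $\beta$, then $\|\hat h-h\|_p/\rho_n\to\infty$ in probability.
\item[ii)] If $d=1$ and $h$ has regular bias, the same holds along a subsequence.
\end{itemize}
Both statements remain true if $\Crit(\ell)$ is replaced by $A(\ell)+\chi'\sigma_\ell$, for any fixed $\chi'>0$.
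\end{theorem}

Take for instance the Gaussian kernel and $d=1$. Then, for \emph{each} density satisfying (A3), the oracle inequality holds for $\chi>\kappa$ and fails for $0<\chi<\kappa$. Increasing only the outer constant, as suggested in \cite{LM} for the squared rule, does not repair the unsquared rule.

\subsection{Rates of convergence for the division kernel}

\begin{theorem}\label{th:rate}
Assume (A1) and (A2), with $p=2$. Let $\chi>0$ satisfy $\chi_*<\chi<1$, and put $\lambda_n=(\delta_n/n)^{1/(4\beta+d)}$. For large $n$,
\[
\sup_{h\in\cB(\beta,L)}\E\|\hat h-h\|_2^2\le C\lambda_n^{2\beta}.
\]
If $h\in\cB(\beta,L)$ has exact smoothness $\beta$, then $\E\|\hat h-h\|_2^2\asymp\lambda_n^{2\beta}$, and $|\hl|\asymp\lambda_n$ with probability tending to one.
\end{theorem}

\begin{corollary}\label{cor:T}
Consider the cell population observed on $[0,T]$. Let $d=1$, $p=2$, let $K$ satisfy (A1), and use the grid $\{1/k:1\le k\le\lfloor\delta M_T\rfloor\}$ with $\delta>0$ fixed. Set $\hat h=0$ if this grid is empty. Suppose that $h\in\cB(\beta,L)$ has exact smoothness $\beta$, and let $\chi>0$. As $T\to\infty$,
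\[
\E\|\hat h-h\|_2^2\ \begin{cases}
\asymp1&\text{if }\chi<\chi_*,\\[2pt]
\asymp\exp\big(-\frac{2\beta}{4\beta+1}RT\big)&\text{if }\chi_*<\chi<1,\\[2pt]
\le C\exp\big(-\frac{2\beta}{2\beta+1}RT\big)&\text{if }\chi\ge1.
\end{cases}
\]
\end{corollary}

The last rate is that of the minimax lower bound of \cite{Hoang} on H\"older classes.

\subsection{Calibration by the bandwidth jump}

Suppose that $\chi_*>0$ and fix $0<\theta<\chi_*/C_K$. Define the location of the jump by
\[
\hat\chi=\sup\{\chi>0:\ \sigma_{\hl(\chi)}\ge\theta\sbar\},\qquad\sup\emptyset=0.
\]
It is computed from the data alone. It is finite for large $n$, since a very large $\chi$ selects the largest bandwidth.

\begin{theorem}\label{th:jump}
Assume (A1)--(A3) and $\chi_*>0$. Then $\hat\chi\to\kappa\chi_*$ in probability. For $\tau>0$, let $\hat h^{\tau}$ be the GL estimator with $\chi=\tau\hat\chi$.
\begin{itemize}
\item[i)] If $\tau>1/\chi_*$, then $\E\|\hat h^\tau-h\|_p^2\le C\rho_n^2$ for large $n$.
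\item[ii)] If $\tau<1/\chi_*$ and $h$ has exact smoothness $\beta$, then $\|\hat h^\tau-h\|_p/\rho_n\to\infty$ in probability.
\end{itemize}
\end{theorem}

For $p\ne2$ both critical values depend on the unknown $h$, but the critical multiplier $1/\chi_*$ does not.

\begin{remark}
The results are asymptotic and concern the rule of Definition \ref{def:GL}. They do not cover $p\in\{1,\infty\}$, squared criteria, or the two-term majorants of \cite{GL}. We do not decide which phase occurs at $\chi=\kappa\chi_*$, nor at $\chi=\kappa$ when $p\ne2$.
\end{remark}

\section{Numerical values for the Gaussian kernel}

In this section $K$ is the standard Gaussian density on $\RR^d$, and we write $\chi_*(d)$ for \eqref{eq:chistar}.

\begin{proposition}\label{prop:gauss}
We have
\[
0.6077<\chi_*(1)<0.6078,\qquad\chi_*(2)>0.54,\qquad\chi_*(3)>0.51,
\]
and $\chi_*(d)<2^{-d/4}$ for every $d$. In particular, $\chi_*(d)>1/2$ for $d\le3$ and $\chi_*(d)<1/2$ for $d\ge4$.
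\end{proposition}

\begin{proposition}\label{prop:bias}
Every bounded density supported in $[0,1]^d$ has regular bias. If it is of class $\mathcal C^2$ on $\RR^d$, it has exact smoothness $2$. For $d=1$ and $p=2$, the densities of $\mathrm{Beta}(2,2)$ and of $\frac12\mathrm{Beta}(2,6)+\frac12\mathrm{Beta}(6,2)$ have exact smoothness $3/2$.
\end{proposition}

By Theorem \ref{th:jump}, doubling the jump constant gives an oracle inequality in every $\LL^p$, $1<p<\infty$, when $d\le3$. When $d\ge4$ it misses the oracle rate at every $\mathcal C^2$ density. No multiplier works in all dimensions, since $1/\chi_*(d)>2^{d/4}$.

The simulations of \cite{Hoang} use $d=1$, $p=2$, $\chi=2(1+\epsilon)$ and the last two densities of Proposition \ref{prop:bias}. With $\epsilon_*=\chi_*(1)/2-1=-0.696\ldots$, Corollary \ref{cor:T} reads as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Range of $\epsilon$ & Phase & MISE\\
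\hline
$-1<\epsilon<\epsilon_*$ & overfitting & $\asymp1$\\
$\epsilon_*<\epsilon<-1/2$ & oversmoothing & $\asymp e^{-3RT/7}$\\
$\epsilon\ge-1/2$ & oracle rate & $O(e^{-3RT/4})$\\
\hline
\end{tabular}
\end{center}

The value $\epsilon_*$ agrees with the explosion reported near $-0.68$. At $\epsilon=-0.68$ the selected bandwidth has order $n^{-1/7}$, while the oracle bandwidth has order $n^{-1/4}$. Their ratio grows only like $n^{3/28}$. The loss in rate is therefore compatible with the good results reported in \cite{Hoang} at moderate sample sizes.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:chi}}

\textit{i)} The function $D$ is bounded by $1+\|K\|_1$. Taking $s=(1,\dots,1)$ and letting $|s|\to\infty$ gives \eqref{eq:phimin}. If $D$ is nondecreasing and $x=w(s)$, then
\[
\Theta(t,s)\ge\frac{1-xD(t)}{1+w(t)-x}.
\]
The right side is monotone in $x\in[0,1]$, and its values at the endpoints are the two terms of \eqref{eq:phimin}.

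\textit{ii)} We have $|\int(K_t\star K)K|\le\|K_t\|_\infty\|K\|_1^2$ and $\|K_t\star K\|_2\le\|K_t\|_2\|K\|_1$. Expanding the square gives, for all $t\in(0,\infty)^d$,
\begin{equation}\label{eq:D}
1-C_Kw(t)^2\le D(t)^2\le1+(C_K+\|K\|_1^2)w(t)^2.
\end{equation}
Hence $1-D(t)\le C_Kw(t)^2$, and $\varphi(t)\le C_Kw(t)$. It follows that
\[
\chi_*\le\max_{0\le x\le1}\min\{C_Kx,(1+x)^{-1}\}<1.
\]

\textit{iii)} Let $\Psi=K\star K$. On the line, a convolution of symmetric unimodal densities is symmetric unimodal. So $K_u\star\Psi$ is maximal at $0$, and
\[
\|K_u\star K\|_2^2=K_u\star K_u\star\Psi(0)\le K_u\star\Psi(0)=\int(K_u\star K)K.
\]
Moreover $K_u\star\Psi(0)=\int K(y)\Psi(uy)dy\ge K\star\Psi(0)>0$ for $u\in(0,1]^d$. Thus $\bar D:=\sup_{(0,1]^d}D<1$, and $\varphi(1,\dots,1)\ge(1-\bar D)/2>0$.

\subsection{Concentration and moments}

Let $\nu_n$ be the empirical measure of the sample minus its expectation. Put $\xi_\ell=K_\ell\star\nu_n$ and $B_\ell=K_\ell\star h-h$. Since convolution is commutative,
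\begin{equation}\label{eq:g}
g_{\ell,\ell'}:=K_\ell\star\hat h_{\ell'}-\hat h_{\ell'}=K_{\ell'}\star(\hat h_\ell-h)-\xi_{\ell'}=K_\ell\star\xi_{\ell'}+K_{\ell'}\star B_\ell-\xi_{\ell'}.
\end{equation}
In the same way $K_{\ell'}\star B_\ell-B_\ell=K_\ell\star B_{\ell'}-B_{\ell'}$, so that
\begin{equation}\label{eq:swap}
\|K_{\ell'}\star B_\ell-B_\ell\|_p\le(1+\|K\|_1)\,b(\ell').
\end{equation}
For random functions we write $\tn{Z}=(\E\|Z\|_p^p)^{1/p}$ and $\langle Y,Z\rangle=\E\int YZ$. Thus $\tn{\cdot}$ is the norm of $\LL^p(\PP\otimes dx)$.

\begin{lemma}\label{lem:conc}
Let $\ell\in H_n$. Suppose that $\|U\|_1\le C$ and $\|U\|_\infty\le C/v(\ell)$, and let $B\in\LL^p\cap\LL^\infty$ be deterministic. Then $F=\|U\star\nu_n+B\|_p^p$ satisfies, for each $q\ge2$,
\[
(\E|F-\E F|^q)^{1/q}\le C_q\,n^{-1/2}(\sigma_\ell+\|B\|_\infty)^{p-1}.
\]
\end{lemma}

\begin{proof}
The variable $U\star\nu_n(x)$ has variance at most $C\sigma_\ell^2$. Its summands are bounded by $2\|U\|_\infty/n\le C\sigma_\ell^2\le C\sigma_\ell$, because $\sbar$ is bounded. By Rosenthal's inequality, each of its moment norms is $O(\sigma_\ell)$, uniformly in $x$.

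Let $Z_i=U\star\nu_n+B-U(\cdot-\Gamma_i)/n$ and $F_i=\|Z_i\|_p^p$. These do not depend on $\Gamma_i$, and
\[
|F-F_i|\le\frac pn\int\big(|Z_i(x)|+\|U\|_\infty/n\big)^{p-1}|U(x-\Gamma_i)|\,dx .
\]
Minkowski's inequality, applied conditionally on $\Gamma_i$, gives
\[
(\E|F-F_i|^q)^{1/q}\le C_qn^{-1}(\sigma_\ell+\|B\|_\infty)^{p-1}.
\]
Let $\E_i$ denote expectation given $\Gamma_1,\dots,\Gamma_i$. Then $F-\E F$ is the sum of the $n$ martingale differences $(\E_i-\E_{i-1})(F-F_i)$. By the inequalities of Burkholder and Minkowski, the $q$-th moment norm of this sum is at most $C_q\sqrt n$ times the largest $q$-th moment norm of its terms.
\end{proof}

Fix a small $\eta\in(0,1/2)$ and put $r_n=n^{-1/2+\eta}$. Let $\Omega_n$ be the event on which, for all $\ell,\ell'\in H_n$,
\begin{equation}\label{eq:Omega}
\big|\|\xi_\ell\|_p^p-\tn{\xi_\ell}^p\big|\le r_n\sigma_\ell^{p-1},\qquad\big|\|g_{\ell,\ell'}\|_p^p-\tn{g_{\ell,\ell'}}^p\big|\le r_n .
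\end{equation}
The grid has $O(n)$ points and $\|K_{\ell'}\star B_\ell\|_\infty\le C$. Lemma \ref{lem:conc} and Markov's inequality therefore give $\PP(\Omega_n^c)=O(n^{-q})$ for every $q$. Since $\|\hat h_\ell-h\|_p\le Cn$ on $H_n$, the event $\Omega_n^c$ contributes negligibly to all risks below. On $\Omega_n$,
\begin{equation}\label{eq:transfer}
\big|\|g_{\ell,\ell'}\|_p-\tn{g_{\ell,\ell'}}\big|\le\min\big\{r_n^{1/p},\ r_n\tn{g_{\ell,\ell'}}^{1-p}\big\}.
\end{equation}
Every negative power of $n$ is $o(\sbar)$. This applies to $r_n$, $r_n^{1/p}$ and $m_n^{-\beta}$.

Let $\psi(z)=|z|^{p-1}\sgn z$. For $X\ne0$ put $J(X)=\psi(X)/\tn{X}^{p-1}$, so that $\langle J(X),X\rangle=\tn X$ and $\langle J(X),Y\rangle\le\tn Y$. From now on, bandwidths may depend on $n$.

\begin{lemma}\label{lem:mom}
Let $\ell,\ell'\in H_n$ with $|\ell'|\to0$.
\begin{itemize}
\item[i)] $\tn{\xi_{\ell'}}=(\kappa+o(1))\sigma_{\ell'}$. Also, $\tn{\xi_\ell}\le(\kappa+o(1))\sigma_\ell$ uniformly on $H_n$, with no $o(1)$ term if $p=2$.
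\item[ii)] If $\ell/\ell'\to u\in(0,\infty)^d$, then $\tn{K_\ell\star\xi_{\ell'}-\xi_{\ell'}}=(\kappa D(u)+o(1))\sigma_{\ell'}$.
\item[iii)] $\langle J(\xi_{\ell'}),B\rangle=o(\|B\|_p)$, uniformly over deterministic $B\in\LL^p$.
\item[iv)] If $\sigma_\ell=o(\sigma_{\ell'})$, then $\langle J(\xi_{\ell'}),K_\ell\star\xi_{\ell'}\rangle=o(\sigma_\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{The case $p=2$.} For $U,W\in\LL^2$ with bounded $\LL^1$ norms,
\begin{equation}\label{eq:L2}
\langle U\star\nu_n,W\star\nu_n\rangle=\frac1n\int UW-\frac1n\int(U\star h)(W\star h)=\frac1n\int UW+O(1/n).
\end{equation}
As $1/n=o(\sigma_{\ell'}^2)$, this proves i) and ii). The pairing in iii) vanishes. The pairing in iv) is $O(\sigma_\ell^2/\sigma_{\ell'})$, because $\|K_\ell\star K_{\ell'}\|_\infty\le C/v(\ell)$.

\textit{The case $p\ne2$.} Now $\sbar\to0$. We use the following fact. Let $Z_n$ be a sum of $n$ i.i.d.\ centred vectors of $\RR^2$, bounded by a number tending to zero, and suppose that its covariance matrix $\Sigma_n$ is bounded. Let $G_n$ be centred Gaussian with covariance $\Sigma_n$. Then, for $f$ continuous with polynomial growth,
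\begin{equation}\label{eq:clt}
\E f(Z_n)-\E f(G_n)\to0 .
\end{equation}
Indeed, we may assume that $\Sigma_n$ converges. Lindeberg's theorem then applies, and Rosenthal's inequality gives uniform integrability. Below, \eqref{eq:clt} can be applied along any sequence of points $x_n$, so the resulting limits are uniform in $x$.

Let $V^n=K$ for i), and $V^n=K_{\ell/\ell'}\star K-K$ for ii). Then $|V^n(x)|\le C(1+|x|)^{-d-1}$. Also $V^n$ converges in $\LL^2$ to $V=K$, respectively $V=K_u\star K-K$. Consider
\[
Z(x)=\sqrt{nv(\ell')}\;(V^n)_{\ell'}\star\nu_n(x).
\]
Its summands are $O(\sbar)$, and its variance is
\[
s_n^2(x)=\big((V^n)^2\big)_{\ell'}\star h(x)-v(\ell')\big((V^n)_{\ell'}\star h(x)\big)^2 .
\]
This is uniformly bounded and converges to $\|V\|_2^2h$ in $\LL^1$. With $I=[-1,2]^d$, \eqref{eq:clt} gives $\int_I\E|Z|^p\to\kappa^p\|V\|_2^p$. Outside $I$,
\[
\int_{I^c}(1+|x|)^ds_n^2(x)\,dx\le C\int_{|y|\ge1/|\ell'|}(1+|y|)^{-d-2}dy\to0 .
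\]
If $p>2$, Rosenthal's inequality gives $\E|Z|^p\le Cs_n^2$. If $p<2$, we use $\E|Z|^p\le s_n^p$ and H\"older's inequality, noting that $(1+|x|)^{-dp/(2-p)}$ is integrable. In both cases
\begin{equation}\label{eq:tail}
\int_{I^c}\E|Z|^p\to0 .
\end{equation}
This proves ii) and the first claim of i). The second claim follows, since $k_n\to\infty$ forces $|\ell|\to0$ for every sequence in $H_n$.

Let $X=\xi_{\ell'}/\sigma_{\ell'}$ and $p'=p/(p-1)$. Since $\psi$ is odd, \eqref{eq:clt} gives $\E\psi(X(x))\to0$ uniformly in $x$. On $I^c$ we use $|\E\psi(X)|^{p'}\le\E|X|^p$ and \eqref{eq:tail}. Hence $\|\E\psi(X)\|_{p'}\to0$, which proves iii).

Finally let $Y=K_\ell\star\xi_{\ell'}/\sigma_\ell=K_{\ell'}\star\xi_\ell/\sigma_\ell$. By i), $\tn Y\le C$. We have $\|K_\ell\star K_{\ell'}\|_1\le C$ and $\|K_\ell\star K_{\ell'}\|_\infty\le C/v(\ell)$. So $Y(x)$ has bounded variance and summands $O(\sbar)$, and
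\[
|\mathrm{Cov}(X(x),Y(x))|\le\frac{C}{nv(\ell)\sigma_\ell\sigma_{\ell'}}\le C\frac{\sigma_\ell}{\sigma_{\ell'}}\to0 .
\]
By \eqref{eq:clt}, $\E[\psi(X(x))Y(x)]\to0$ uniformly in $x$, which handles the integral over $I$. The integral over $I^c$ tends to zero by H\"older's inequality and \eqref{eq:tail}. This proves iv).
\end{proof}

By Lemma \ref{lem:mom} and \eqref{eq:Omega}, we have on $\Omega_n$
\begin{equation}\label{eq:noise}
\|\xi_\ell\|_p\le(\kappa+o(1))\sigma_\ell+Cr_n\qquad\text{uniformly in }\ell\in H_n.
\end{equation}

\subsection{Expansion of the criterion}\label{sec:exp}

In this subsection we fix an arbitrary outcome in $\Omega_n$ for each $n$. We run the rule with constants $\chi_n\to\chi\in(0,\kappa)$. The arguments are then deterministic and apply along any subsequence. Since the outcomes are arbitrary, the conclusions hold uniformly on $\Omega_n$. For $p=2$, all the preceding estimates are uniform on $\cB(\beta,L)$. In that case $h$ may vary with $n$ in this class in Lemmas \ref{lem:A} and \ref{lem:select}.

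Note that $\sigma_\ell/\sbar=w(m_n\ell)$. Hence every sequence $\ell\in H_n$ has a subsequence of one of three types:
\begin{itemize}
\item[(a)] $m_n\ell\to t$ for some $t\in S$;
\item[(b)] $\sigma_\ell=o(\sbar)$ and $\liminf b(\ell)/\sbar>0$;
\item[(c)] $\rho(\ell)=o(\sbar)$.
\end{itemize}
Let $H_n^0=\{\ell'\in H_n:\sigma_{\ell'}\ge\sbar/2\}$. On this set $|\ell'|\le4/m_n$.

\begin{lemma}\label{lem:A}
According to the type of the sequence $\ell$, the following holds.
\begin{itemize}
\item[(a)] $A(\ell)/\sbar\to\sup_{s\in S}w(s)\{\kappa D(t/s)-\chi\}_+$.
\item[(b)] $\liminf A(\ell)/\sbar>\kappa-\chi$.
\item[(c)] For large $n$, the maximum defining $A(\ell)$ is positive and is attained in $H_n^0$. Moreover
\begin{equation}\label{eq:flat}
A(\ell)=a_n+o(\rho(\ell))+O(r_n\sbar^{1-p}),
\end{equation}
where $a_n=\max_{\ell'\in H_n^0}(\tn{\xi_{\ell'}}-\chi_n\sigma_{\ell'})=(\kappa-\chi+o(1))\sbar$ does not depend on $\ell$.
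\end{itemize}
\end{lemma}

\begin{proof}
We use that $\LL^p$ spaces are uniformly convex and uniformly smooth, with moduli depending only on $p$ (see \cite{Clarkson} and \cite[Section 1.e]{LT}). Precisely:
\begin{itemize}
\item[(UC)] If $\tn{X_n}\to\kappa$, $\limsup\tn{X_n-Y_n}\le\kappa$ and $\liminf\tn{Y_n}>0$, then $\limsup\tn{X_n-Y_n/2}<\kappa$.
\item[(US)] $\tn{X+Y}=\tn X+\langle J(X),Y\rangle+o(\tn Y)$, uniformly as $\tn Y/\tn X\to0$.
\end{itemize}

(a) Here $b(\ell)=O(m_n^{-\beta})=o(\sbar)$. If $m_n\ell'\to s\in S$, then \eqref{eq:g}, \eqref{eq:transfer} and Lemma \ref{lem:mom} ii) give $\|g_{\ell,\ell'}\|_p/\sbar\to\kappa w(s)D(t/s)$. If $|m_n\ell'|\to\infty$, then $\|g_{\ell,\ell'}\|_p=o(\sbar)$ by \eqref{eq:g} and \eqref{eq:noise}. Applying this to subsequences of maximizers gives the upper bound. The lower bound holds because every $s\in S$ is a limit of points $m_n\ell'$: take $\ell'_j=1/\lceil m_n/s_j\rceil$.

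(b) Take $\ell'=(1/m_n,\dots,1/m_n)$, $X=\xi_{\ell'}/\sbar$ and $Y=B_\ell/\sbar$. We have
\begin{equation}\label{eq:small}
\tn{K_\ell\star\xi_{\ell'}}=\tn{K_{\ell'}\star\xi_\ell}\le C\sigma_\ell .
\end{equation}
With \eqref{eq:g}, \eqref{eq:swap} and \eqref{eq:transfer}, this yields $A(\ell)/\sbar\ge\tn{X-Y}-\chi-o(1)$. Suppose that $\limsup\tn{X-Y}\le\kappa$ along a subsequence. Then $\tn Y$ is bounded, and Lemma \ref{lem:mom} iii) gives
\[
\tn{X-Y/2}\ge\langle J(X),X-Y/2\rangle=\kappa+o(1).
\]
This contradicts (UC).

(c) If $\ell'\notin H_n^0$, then \eqref{eq:g} and \eqref{eq:noise} give
\[
\|g_{\ell,\ell'}\|_p-\chi_n\sigma_{\ell'}\le(\kappa-\chi)\sbar/2+o(\sbar).
\]
Let now $\ell'\in H_n^0$. Then $-g_{\ell,\ell'}=\xi_{\ell'}+Y$ with $Y=-K_\ell\star\xi_{\ell'}-K_{\ell'}\star B_\ell$. The bound \eqref{eq:small} holds for every $\ell'$, so $\tn Y\le C\rho(\ell)=o(\tn{\xi_{\ell'}})$. By Lemma \ref{lem:mom} iii) and iv), $\langle J(\xi_{\ell'}),Y\rangle=o(\rho(\ell))$. Hence (US) and \eqref{eq:transfer} give
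\[
\|g_{\ell,\ell'}\|_p=\tn{\xi_{\ell'}}+o(\rho(\ell))+O(r_n\sbar^{1-p}).
\]
This holds for every sequence $\ell'\in H_n^0$, hence uniformly on $H_n^0$. Lemma \ref{lem:mom} i) gives $a_n=(\kappa-\chi+o(1))\sbar$, and all the claims follow.
\end{proof}

\begin{lemma}\label{lem:select}
Every subsequence of $\hl$ has a further subsequence that is either of type (c), or of type (a) with $\kappa\varphi(t)\ge\chi$. If $\chi<\kappa\chi_*$, type (c) does not occur. If $\chi>\kappa\chi_*$, type (a) does not occur.
\end{lemma}

\begin{proof}
For a sequence of type (c), $\Crit(\ell)/\sbar\to\kappa-\chi$. A minimizer of $\rho$ is of this type. Thus $\limsup\Crit(\hl)/\sbar\le\kappa-\chi$, which excludes type (b).

In Lemma \ref{lem:A} (a) the positive part can be dropped, because $D$ is bounded and $w(s)\to0$ at infinity. For a sequence of type (a) we thus have
\[
\lim\frac{\Crit(\ell)}{\sbar}-(\kappa-\chi)=\sup_{s\in S}\big(1+w(t)-w(s)\big)\big(\chi-\kappa\Theta(t,s)\big).
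\]
The first factor is at least $w(t)$. So the right side is positive if $\chi>\kappa\varphi(t)$ and negative if $\chi<\kappa\varphi(t)$. Consequently a subsequence of $\hl$ of type (a) satisfies $\chi\le\kappa\varphi(t)\le\kappa\chi_*$.

If $\chi<\kappa\chi_*$, choose $t$ with $\chi<\kappa\varphi(t)$ and grid points with $m_n\ell\to t$. Then $\limsup\Crit(\hl)/\sbar<\kappa-\chi$, which excludes type (c).
\end{proof}

\begin{lemma}\label{lem:over}
Along a subsequence on which $\hl$ is of type (a), $\|\hat h-h\|_p/\sbar\to\kappa w(t)$. Suppose that $h$ has regular bias and that $\eta$ is small enough. Then, along a subsequence on which $\hl$ is of type (c), $\sigma_{\hl}=o(b(\hl))$ and $\|\hat h-h\|_p/b(\hl)\to1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:mom} i), \eqref{eq:Omega} and $b(\hl)=O(m_n^{-\beta})$.

For the second claim, note that $K\star h\ne h$. Indeed, the Fourier transform of $h$ is analytic, hence nonzero almost everywhere, and that of $K$ vanishes at infinity. So $b(1,\dots,1)>0$. Iterating the regularity of the bias, we find $r>0$ such that
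\[
b(\ell)\ge c(\min_j\ell_j)^r\ge c\,v(\ell)^r\qquad\text{on }(0,1]^d.
\]
Thus $\rho_n\ge cn^{-r/(2r+1)}$. We choose $\eta$ so small that $r_n\sbar^{1-p}=o(\rho_n)$. Then $r_n=o(\rho_n)$ as well.

Let $\ell^*$ minimize $\rho$ on $H_n$, and let $1/k$ be its smallest coordinate. From $ck^{-r}\le\rho_n$ we see that $k$ exceeds a positive power of $n$. Fix $\Lambda>1$ and replace this coordinate by $1/\lfloor k/\Lambda\rfloor$. For large $n$, the resulting bandwidth $\ell^\circ$ belongs to $H_n$ and satisfies
\[
\sigma_{\ell^\circ}\le\Lambda^{-1/2}\rho_n,\qquad\rho(\ell^\circ)\le C_\Lambda\rho_n .
\]
Both $\hl$ and $\ell^\circ$ are of type (c). Insert \eqref{eq:flat} into $\Crit(\hl)\le\Crit(\ell^\circ)$. The term $a_n$ cancels, and since $\rho_n\le\rho(\hl)$ we obtain
\[
\sigma_{\hl}\le\sigma_{\ell^\circ}+o(\rho(\hl))\le(\Lambda^{-1/2}+o(1))\rho(\hl).
\]
As $\Lambda$ is arbitrary, $\sigma_{\hl}=o(b(\hl))$. By \eqref{eq:noise}, $\|\xi_{\hl}\|_p=o(b(\hl))$, which gives the last claim.
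\end{proof}

\subsection{Proof of Theorem \ref{th:phases}}

\textit{i)} By Lemma \ref{lem:select}, only type (a) occurs. Proposition \ref{prop:chi} gives $w(t)\ge\varphi(t)/C_K\ge\chi/(\kappa C_K)$. We conclude with Lemma \ref{lem:over}.

\textit{ii)} By Lemma \ref{lem:select}, $\rho(\hl)=o(\sbar)$ uniformly on $\Omega_n$. We conclude with \eqref{eq:noise} and Lemma \ref{lem:over}.

\textit{iii)} We follow the argument of \cite{GL,DHRR}, and use \eqref{eq:g} to avoid the factor $1+\|K\|_1$. Since $K_\ell\star\hat h_{\hl}=K_{\hl}\star\hat h_\ell$,
\[
\|\hat h-h\|_p\le\|g_{\ell,\hl}\|_p+\|g_{\hl,\ell}\|_p+\|\hat h_\ell-h\|_p\le2\Crit(\ell)+\|\hat h_\ell-h\|_p .
\]
Let $\zeta(\chi)=\max_{\ell\in H_n}\{\|\xi_\ell\|_p-\chi\sigma_\ell\}_+$. By \eqref{eq:g},
\begin{equation}\label{eq:Aup}
A(\ell)\le\|K\|_1\|\hat h_\ell-h\|_p+\zeta(\chi).
\end{equation}
Also $\|\hat h_\ell-h\|_p\le b(\ell)+\chi\sigma_\ell+\zeta(\chi)$. Hence, for every sample and every $\chi$,
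\begin{equation}\label{eq:oracle}
\|\hat h-h\|_p\le C\big((1+\chi)\rho_n+\zeta(\chi)\big),
\end{equation}
where $C$ depends only on $K$.

Put $W_\ell=\sigma_\ell^{1-p}\big|\|\xi_\ell\|_p^p-\tn{\xi_\ell}^p\big|$. Lemma \ref{lem:conc} gives $\E W_\ell^q\le C_qn^{-q/2}$. If $\chi>\kappa$, then $\tn{\xi_\ell}^p\le(\chi^p-c)\sigma_\ell^p$ on $H_n$ for large $n$. Therefore
\[
\{\|\xi_\ell\|_p-\chi\sigma_\ell\}_+\le CW_\ell\mathbf 1_{\{W_\ell\ge c\sigma_\ell\}},
\]
and
\begin{equation}\label{eq:zeta}
\E\zeta(\chi)^2\le C\sum_{\ell\in H_n}\frac{\E W_\ell^6}{\sigma_\ell^4}\le\frac Cn\sum_{\ell\in H_n}v(\ell)^2\le\frac Cn\le C\rho_n^2 .
\end{equation}
If $p=2$, then $\tn{\xi_\ell}\le\sigma_\ell$, so $\zeta(1)\le\max_\ell W_\ell$. Thus $\E\zeta(1)^2\le C_qn^{-1+2/q}$ for every $q\ge2$. In both cases \eqref{eq:oracle} gives the result.

\subsection{Proof of Theorem \ref{th:sharp}}

We work as in Section \ref{sec:exp}. Along subsequences, $\hl$ is of type (a) or (c). For type (a), Lemma \ref{lem:over} gives $\|\hat h-h\|_p/\rho_n\to\infty$, because $\rho_n=o(\sbar)$.

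\textit{i)} Exact smoothness gives $b(\ell)\ge cv(\ell)^{\beta/d}\ge c(n\sigma_\ell^2)^{-\beta/d}$. Equivalently,
\[
b(\ell)\ge c\,n^{-\beta/(2\beta+d)}\big(b(\ell)/\sigma_\ell\big)^{2\beta/(2\beta+d)} .
\]
For type (c), Lemma \ref{lem:over} therefore gives $\|\hat h-h\|_p/\rho_n\to\infty$ too. This argument allows constants $\chi_n\to\chi$.

\textit{ii)} Suppose that, for some $M>1$, $\PP(\|\hat h-h\|_p\le M\rho_n)\ge1/M$ for all large $n$. For each such $n$, choose an outcome of $\Omega_n$ in this event. Type (a) is then impossible. By Lemma \ref{lem:over}, the selected bandwidths $\ell^{(n)}\in H_n$ satisfy $b(\ell^{(n)})\le2M\rho_n$ for large $n$, and $\sigma_{\ell^{(n)}}=o(\rho_n)$.

Fix an integer $\Lambda\ge2$ and take $n=\Lambda^j$ with $j$ large. Then
\[
k_{n/\Lambda}\le k_n\le1/\ell^{(n)}\le Cn\rho_n^2\le m_{n/\Lambda},
\]
so $\ell^{(n)}\in H_{n/\Lambda}$. Dividing the sample size by $\Lambda$ leaves the bias unchanged and multiplies $\sigma_\ell$ by $\sqrt\Lambda$. Hence $\rho_{n/\Lambda}\le3M\rho_n$ for large $j$, and $\rho_{\Lambda^j}\ge c(3M)^{-j}$. For large $\Lambda$, this contradicts $\rho_n\le Cn^{-\beta/(2\beta+1)}$.

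So for every $M>1$ there are infinitely many $n$ with $\PP(\|\hat h-h\|_p\le M\rho_n)<1/M$. A diagonal choice gives the subsequence.

Finally, consider the criterion $A(\ell)+\chi'\sigma_\ell$. The outer penalty is $o(\sbar)$ for types (b) and (c), so Lemma \ref{lem:A} still excludes type (b). The proof of Lemma \ref{lem:over} uses only that the outer constant has a positive limit. The arguments above are therefore unchanged.

\subsection{Proof of Theorem \ref{th:rate}}

Put $u_n=(n\lambda_n^d)^{-1/2}=\lambda_n^{2\beta}/\sqrt{\delta_n}$. Then $u_n=n^{-2\beta/(4\beta+d)+o(1)}$. For small $\eta$ we thus have
\[
r_n/\sbar=o(u_n),\qquad m_n^{-2\beta}/\sbar=o(u_n),\qquad u_n=o(\lambda_n^\beta).
\]
We work as in Section \ref{sec:exp}, with $h\in\cB(\beta,L)$ allowed to vary with $n$. Let $\ell$ be of type (c) and let $\ell'\in H_n^0$. By \eqref{eq:g}, \eqref{eq:L2} and \eqref{eq:D},
\[
\tn{g_{\ell,\ell'}}^2=\sigma_{\ell'}^2D(\ell/\ell')^2+\|K_{\ell'}\star B_\ell\|_2^2+O(1/n)=\sigma_{\ell'}^2+\|K_{\ell'}\star B_\ell\|_2^2+O(\sigma_\ell^2).
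\]
The last two terms are $o(\sigma_{\ell'}^2)$. Taking square roots and using \eqref{eq:transfer}, we get
\[
\|g_{\ell,\ell'}\|_2=\sigma_{\ell'}+(1+o(1))\frac{\|K_{\ell'}\star B_\ell\|_2^2}{2\sigma_{\ell'}}+o(\sigma_\ell)+o(u_n),
\]
uniformly on $H_n^0$. By \eqref{eq:swap}, $\|K_{\ell'}\star B_\ell\|_2=b(\ell)+O(m_n^{-\beta})$. We now use Lemma \ref{lem:A} (c) for the upper bound, and the smallest bandwidth $\ell'$ for the lower bound. This gives
\begin{equation}\label{eq:second}
c\Big(\sigma_\ell+\frac{b(\ell)^2}{\sbar}\Big)-o(u_n)\le\Crit(\ell)-(1-\chi)\sbar\le C\Big(\sigma_\ell+\frac{b(\ell)^2}{\sbar}\Big)+o(u_n).
\end{equation}

By Lemma \ref{lem:select}, $\hl$ is of type (c). So is an isotropic grid point of size $\asymp\lambda_n$, and at that point the right side of \eqref{eq:second} is at most $Cu_n$. It follows that
\[
\sigma_{\hl}\le Cu_n,\qquad b(\hl)\le C\lambda_n^\beta ,
\]
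uniformly on $\Omega_n$ and on $\cB(\beta,L)$. By \eqref{eq:noise}, $\|\xi_{\hl}\|_2=o(\lambda_n^\beta)$. This proves the upper bound.

The inequality $\sigma_{\hl}\le Cu_n$ means $v(\hl)\ge c\lambda_n^d$, so $|\hl|\ge c\lambda_n$. Under exact smoothness we obtain $b(\hl)\asymp\lambda_n^\beta$ and $|\hl|\asymp\lambda_n$. Hence $\|\hat h-h\|_2\ge c\lambda_n^\beta$ on $\Omega_n$.

\subsection{Proof of Corollary \ref{cor:T}}

Given $M_T=n$, the risk is finite for every $n$. By Theorems \ref{th:phases} and \ref{th:rate} and by \eqref{eq:noise}, there is $n_0$ such that, for $n\ge n_0$, this risk is respectively $\asymp1$, $\asymp n^{-2\beta/(4\beta+1)}$ and $O(n^{-2\beta/(2\beta+1)})$.

The population size $M_T+N_0$ is a sum of $N_0$ independent geometric variables with parameter $e^{-RT}$ (see \cite[Proposition 1]{Hoang}). Hence $\PP(M_T=n)\le e^{-RT}$ for all $n$, and $\E M_T\le N_0e^{RT}$. For $0\le a<1$,
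\[
\E(1+M_T)^{-a}\le e^{-RT}\sum_{0\le n\le e^{RT}}(1+n)^{-a}+e^{-aRT}\le Ce^{-aRT}.
\]
This gives the upper bounds. The lower bounds follow from
\[
\PP(n_0\le M_T\le2N_0e^{RT})\ge\tfrac12-n_0e^{-RT}.
\]

\subsection{Proof of Theorem \ref{th:jump}}

We show that $\hat\chi\to\kappa\chi_*$ uniformly on $\Omega_n$. First let $\kappa C_K\theta<\chi<\kappa\chi_*$. By Lemma \ref{lem:select} and Proposition \ref{prop:chi}, $\liminf\sigma_{\hl(\chi)}/\sbar\ge\chi/(\kappa C_K)>\theta$. Thus $\liminf\hat\chi\ge\kappa\chi_*$.

Next, suppose that along a subsequence $\chi_n\to\chi\in(\kappa\chi_*,\infty]$ and $\sigma_{\hl(\chi_n)}\ge\theta\sbar$. If $\chi<\kappa$, this contradicts Lemma \ref{lem:select}. If $\chi\ge\kappa$, then $\zeta(\chi_n)=o(\sbar)$ by \eqref{eq:noise}. For a minimizer $\ell^*$ of $\rho$, \eqref{eq:Aup} gives $A(\ell^*)=o(\sbar)$. Hence
\[
\sigma_{\hl(\chi_n)}\le\sigma_{\ell^*}+A(\ell^*)/\chi_n=o(\sbar),
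\]
which is again a contradiction. So $\limsup\hat\chi\le\kappa\chi_*$.

\textit{i)} On $\Omega_n$ and for large $n$, $\tau\hat\chi$ lies in a fixed interval $[\chi_1,\chi_2]$ with $\chi_1>\kappa$. Since $\zeta$ is nonincreasing, \eqref{eq:oracle} gives $\|\hat h^\tau-h\|_p\le C(\rho_n+\zeta(\chi_1))$. We conclude with \eqref{eq:zeta}.

\textit{ii)} Along any sequence of outcomes in $\Omega_n$, $\chi_n=\tau\hat\chi$ converges to $\tau\kappa\chi_*\in(0,\kappa)$. The proof of Theorem \ref{th:sharp} i) applies.

\subsection{Proof of Proposition \ref{prop:gauss}}

Write $\|\omega\|$ for the Euclidean norm. By Plancherel's formula,
\[
D(t)^2=\pi^{-d/2}\int\big(1-e^{-\|t\omega\|^2/2}\big)^2e^{-\|\omega\|^2}d\omega=1-2\prod_j(1+t_j^2/2)^{-1/2}+\prod_j(1+t_j^2)^{-1/2}.
\]
So $D$ is nondecreasing in each coordinate, $D<1$, and \eqref{eq:phimin} is an equality.

For $t_j\ge1$ we have $1+t_j^2/2\ge\sqrt2\,t_j$ and $1+t_j^2\le2t_j^2$, and these are never both equalities. Hence $D(t)^2>(1-2^{-d/4}w(t))^2$, and $\varphi(t)<2^{-d/4}$ on $S$. The function $\varphi$ is continuous, positive and vanishes at infinity, so it attains its supremum. Thus $\chi_*(d)<2^{-d/4}$.

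At $t=(\sqrt2,\dots,\sqrt2)$ we have $w=2^{-d/4}$ and $D^2=1-2^{1-d/2}+3^{-d/2}$. The two terms of \eqref{eq:phimin} are $0.597\ldots$ and $0.585\ldots$ for $d=2$. They are $0.5101\ldots$ and $0.627\ldots$ for $d=3$.

Let $d=1$. We have $D(2.4)=0.607675\ldots$, and at $t=2.4$ the two terms of \eqref{eq:phimin} are $0.60778\ldots$ and $0.60771\ldots$. This gives $\chi_*(1)>0.6077$. The second term is increasing in $t$, so $\varphi(t)<c_0:=0.6078$ for $t\le2.4$. For $t\ge2.4$, put $y=t^{-2}$ and
\[
G(t)=t(1-D(t)^2)=2\sqrt2(1+2y)^{-1/2}-(1+y)^{-1/2}.
\]
The inequality $\sqrt t(1-D(t))<c_0$ is equivalent to $(G(t)+c_0^2)/\sqrt t<2c_0$, and it holds at $t=2.4$. For $t\ge2.4$,
\[
tG'(t)\le4\sqrt2\,y(1+2y)^{-3/2}<0.63,\qquad G(t)\ge2\sqrt2(1+2y)^{-1/2}-1>1.43 .
\]
Thus $tG'<G/2$, and $(G(t)+c_0^2)/\sqrt t$ is decreasing. So $\varphi<c_0$ on all of $S$.

\subsection{Proof of Proposition \ref{prop:bias}}

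Let $u=\ell'/\ell\in(0,2]^d$. Then $B_{\ell'}$ is the image of $B_\ell$ under the Fourier multiplier $\mu_u(\ell\omega)$, where
\[
\mu_u(\omega)=\frac{1-e^{-\|u\omega\|^2/2}}{1-e^{-\|\omega\|^2/2}} .
\]
Dilations preserve $\LL^p$ multiplier norms, so it suffices to bound that of $\mu_u$ uniformly in $u$. Let $\phi$ be smooth, compactly supported and equal to $1$ near $0$. The function $\phi\mu_u$ satisfies $|\partial^\alpha(\phi\mu_u)(\omega)|\le C_\alpha\|\omega\|^{-(\alpha_1+\dots+\alpha_d)}$ uniformly in $u$, so Mikhlin's theorem applies to it. The function $(1-\phi)\mu_u$ is the product of the numerator, whose multiplier norm is at most $2$, and of a fixed function of the form $1+\text{Schwartz}$. This proves that the bias is regular.

If $h$ is of class $\mathcal C^2$, Taylor's formula gives $b(\ell)\le C|\ell|^2$. Conversely, let $\mathcal Fh$ be the Fourier transform of $h$. For $\ell\in(0,1]^d$, H\"older's inequality gives
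\[
b(\ell)\ge c\int(h-K_\ell\star h)(K\star h)=\frac{c}{(2\pi)^d}\int|\mathcal Fh(\omega)|^2e^{-\|\omega\|^2/2}\big(1-e^{-\|\ell\omega\|^2/2}\big)d\omega\ge c'|\ell|^2 .
\]

Each of the last two densities is a polynomial on $[0,1]$, with $h(0)=h(1)=0$ and $h'(0+)=-h'(1-)\ne0$. Integration by parts gives
\[
|\mathcal Fh(\omega)|^2=2h'(0+)^2(1+\cos\omega)\,\omega^{-4}+O(|\omega|^{-5})\qquad\text{as }|\omega|\to\infty .
\]
Therefore $b(\ell)^2\asymp\int\min\{\ell^4\omega^4,1\}|\mathcal Fh(\omega)|^2d\omega\asymp\ell^3$ for $\ell\in(0,1]$.

\end{document}
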